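\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\E}{{\mathbb{E}}}
\newcommand{\Prob}{{\mathbb{P}}}
\newcommand{\RR}{{\mathbb{R}}}
\def\ee{\mathrm{e}}
\def\dd{\mathrm{d}}
\def\tte{t_{\mathrm{e}}}
\def\tti{t_{\mathrm{i}}}
\def\gte{T_{\mathrm{e}}}
\def\gti{T_{\mathrm{i}}}
\def\calu{\mathcal{U}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{nota}[theo]{Notation}

\begin{document}

\title{A characterization of the priors for the Bayesian star paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give necessary and sufficient conditions on the branch length prior for
the Bayesian star paradox, where Steel and Matsen, and then Falconnet, gave
sufficient ones. We treat every prior in their three-taxon model, and priors
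of local product form on any number of taxa under any reversible model. In
particular, one atomless prior, independent of the sequence length, removes
the paradox at every polytomy.
\end{abstract}

\maketitle

\section*{Introduction}

Sequences generated on a star tree should favour none of its binary
resolutions, and yet a Bayesian analysis may give one of them a posterior
probability close to $1$. This \textit{star paradox} was studied by Yang and
Rannala~\cite{YR} and by Lewis, Holder and Holsinger~\cite{LHH}.
Kolaczkowski and Thornton~\cite{KT} doubted that it survives for long
sequences. Steel and Matsen~\cite{SM} proved that it does, for three taxa,
two states and priors with a smooth positive density. Falconnet~\cite{Fa}
extended their theorem to \textit{tempered} priors, for which a certain
conditional distribution function has a power expansion at zero: each
resolution then has posterior probability at least $1-\varepsilon$ with a
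probability which stays above some $\delta>0$. His condition is only
sufficient. It already fails when the internal branch length has density
$\log(1/x)$.

For regular prior densities, more is known. The limiting distribution of the
posterior was studied by Yang~\cite{Ya} for three taxa, by Susko~\cite{Su08}
for four taxa, and by Susko~\cite{Su15} for larger and partially resolved
trees. Yang and Zhu~\cite{YZ} placed these results in a general theory of
Bayesian model selection. Two modifications of the prior have been proposed
as remedies: giving positive mass to unresolved trees~\cite{LHH}, and letting
the prior depend on the sequence length~\cite{YR,Ya}. None of these works
determines which priors produce the paradox.

Our main result is such a characterization. On three taxa we give a criterion
valid for every prior, and we make it explicit for two large classes of
priors. For instance, let the internal branch length $T$ be independent of
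the external one, the latter having a continuous positive density, and let
$0$ be in the support of $T$. Then the paradox occurs if and only if
\[
\limsup_{s\to\infty}\ \E(\ee^{-2sT^2})/\E(\ee^{-sT^2})<1 .
\]
On four or more taxa, it occurs at every star tree if and only if the same
ratio is, in addition, bounded away from $0$. The posterior settles down to
the prior weights if and only if the ratio tends to $1$. This last case
contains fixed priors with a density, and so provides a third remedy.
Finally, we compute the best constant $\delta$ in Falconnet's theorem.

Section~\ref{s:frame} sets up the models. Section~\ref{s:main} contains the
theorems and some examples. Section~\ref{s:laplace} states the analytic result
which takes the place of the moment estimates of~\cite{SM,Fa}. In
Section~\ref{s:theo} we derive the theorems from three propositions, which
are proved in Section~\ref{s:props}. Appendix~\ref{a:ex} deals with the
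examples and Appendix~\ref{a:laplace} with the result of
Section~\ref{s:laplace}.

\section{Bayesian framework for rooted and unrooted trees}\label{s:frame}

We generate $n$ independent sites on an unresolved tree $R_0$ with positive
branch lengths. The site pattern $\omega$ has probability $q_\omega>0$ and is
observed $N_\omega$ times. Each binary tree $R$ has a prior weight $w_R>0$
and a prior distribution $\pi_R$ for its vector $\theta$ of branch lengths.
Neither depends on $n$. If $p_R(\theta)$ is the vector of pattern
probabilities on $R$, the posterior probability of $R$ is
\[
\Prob(R\,|\,N)\ \propto\ w_R\int\prod_\omega p_{R,\omega}(\theta)^{N_\omega}\,\pi_R(\dd\theta).
\]
We work in two settings.

The \textit{rooted setting} is that of~\cite{SM,Fa}. There are three taxa,
two symmetric states and a molecular clock, and $R_0$ is the star with branch
length $t>0$. Pattern $0$ is the constant one. For $j=1,2,3$, pattern $j$ is
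the one where taxon $j$ differs from the other two, and $R_j$ is the tree
with outlier $j$. Its weight is $w_j$. The three trees share an arbitrary
prior $\pi$ for the external and internal branch lengths
$(\gte,\gti)\in(0,\infty)\times[0,\infty)$. On $R_1$ the pattern
probabilities are~\cite{YR}
\begin{gather*}
4P_0=1+\ee^{-4\gte}+2\ee^{-4(\gte+\gti)},\qquad
4P_1=1+\ee^{-4\gte}-2\ee^{-4(\gte+\gti)},\\
4P_2=4P_3=1-\ee^{-4\gte},
\end{gather*}
and on $R_j$ one exchanges patterns $1$ and $j$. We write $\E_\pi$ for
integration against $\pi$, the data being held fixed.

In the \textit{unrooted setting} there are $k\ge4$ taxa and no clock. Sites
evolve under a known irreducible reversible rate matrix $Q$ on a finite set
of at least two states, started from its stationary distribution $\varpi$.
The tree $R_0$ is any nonbinary tree without vertices of degree two.

A \textit{resolution} is a binary tree which refines $R_0$. We split its
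branch lengths as $\theta=(y,x)$, where $y$ lists the lengths of the $d_0$
branches of $R_0$, and $x$ those of the $d\ge1$ new branches. The true tree
corresponds to $\theta^0=(y^0,0)$. In the rooted setting we put $d_0=d=1$,
$(y,x)=(\tte,\tti)$ and $y^0=t$.

\section{Criteria for the star paradox}\label{s:main}

\subsection{Main results}

\begin{defi}\label{d:par}
The paradox occurs at $R_0$ if, for every resolution $R$ and every
$\varepsilon>0$,
\[
\liminf_{n\to\infty}\Prob\big(\Prob(R\,|\,N)\ge1-\varepsilon\big)>0 .
\]
\end{defi}

In the rooted setting, this is the conclusion of the main theorem
of~\cite{Fa}. From now on, $F$ denotes a distribution function on
$[0,\infty)$ such that $F(x)>0$ for every $x>0$. No regularity is assumed.

\begin{nota}
(1) For $s>0$, let
\[
\Phi(s)=\int\ee^{-sx^2}F(\dd x),\qquad \varphi(s)=\Phi(2s)/\Phi(s)\in(0,1].
\]
We consider the two conditions
\[
\mathrm{(C1)}\quad\limsup_{s\to\infty}\varphi(s)<1,
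\qquad\qquad
\mathrm{(C2)}\quad\liminf_{s\to\infty}\varphi(s)>0 .
\]
(2) In the rooted setting, let $\Gamma_r=\{|\gte-t|\le r,\ \gti\le r\}$,
$M=n-N_0$,
\[
U=\frac{P_1-P_2}{1-P_0},\qquad H=\log\frac{P_1}{P_2},\qquad
W=P_0^{n-M}(P_1P_2^2)^{M/3},
\]
and, for real $c$,
\[
\Lambda_n(c)=\E_\pi\big(W\ee^{c\sqrt n H}\big)\big/\E_\pi(W)\in(0,\infty].
\]
\end{nota}

Note that $H\ge0$, and that $\Lambda_n$ depends on the data only through the
binomial variable $M$.

\begin{defi}\label{d:priors}
(1) The prior is of type $F$ at $R_0$ if, for every resolution $R$,
\[
\pi_R(\dd y,\dd x)=g_R(y,x)\,\dd y\,F(\dd x_1)\cdots F(\dd x_d)
\]
on a neighbourhood of $\theta^0$, where $g_R$ is continuous and
$g_R^0=g_R(\theta^0)>0$.

(2) In the rooted setting, the prior is doubling at $R_0$ if
$0<\pi(\Gamma_{2r})\le C\pi(\Gamma_r)$ for some $C$ and all $r>0$.

(3) In the rooted setting, the prior is weakly tempered at $R_0$, with
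exponent $\alpha>0$, if $q_0$ is in the support of the law of $P_0$ and
\[
\pi(U\le u\,|\,P_0=p)=c(p)\,u^\alpha(1+o(1))\quad\text{as }u\to0,
\]
uniformly for $p$ in a neighbourhood $I$ of $q_0$, where $c(p)$ lies between
two positive constants.
\end{defi}

\begin{theo}\label{t:rooted}
In the rooted setting, for every prior and every $t>0$, the following are
equivalent.
\begin{itemize}
\item[(a)] The paradox occurs at $R_0$.
\item[(b)] There exists $c>0$ such that
$\liminf_n\Prob(\Lambda_n(c)\ge2)>0$.
\item[(c)] There is no sequence of lengths $n\to\infty$ along which the
posterior converges in probability to $(w_1,w_2,w_3)$.
\end{itemize}
If the prior is of type $F$ at $R_0$, they are equivalent to
$\mathrm{(C1)}$. If the prior is doubling at $R_0$, they are equivalent to
\begin{itemize}
\item[(d)] $\liminf_{r\to0}r^{-1}\E_\pi(\gti\,|\,\Gamma_r)>0$.
\end{itemize}
\end{theo}

On larger trees the resolutions are no longer exchangeable, and a second
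condition appears.

\begin{theo}\label{t:unrooted}
In the unrooted setting, a prior which is of type $F$ at every star tree
produces the paradox at every star tree if and only if $\mathrm{(C1)}$ and
$\mathrm{(C2)}$ hold. Under these two conditions, the paradox occurs at every
unresolved tree at which the prior is of type $F$.
\end{theo}

Recall that $F$ is regularly varying at $0$ with index $\alpha\ge0$ if
$F(\lambda x)/F(x)\to\lambda^\alpha$ as $x\to0$, for every $\lambda>0$. It is
slowly varying if $\alpha=0$.

\begin{theo}\label{t:slow}
In either setting, let the prior be of type $F$ at $R_0$. If $F$ is slowly
varying at $0$, then for every resolution $R$,
\begin{equation}\label{e:cure}
\Prob(R\,|\,N)\longrightarrow \frac{w_Rg^0_R}{\sum_{R'}w_{R'}g^0_{R'}}
\quad\text{in probability},
\end{equation}
the sum being over the resolutions. Conversely, suppose that the prior is of
type $F$ and \eqref{e:cure} holds, at one star tree in the rooted setting or
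at every star tree in the unrooted setting. Then $F$ is slowly varying at $0$.
\end{theo}

Our last theorem gives the best constant $\delta$. Let
\[
L_\alpha(z)=\int_0^\infty v^{\alpha-1}\ee^{zv-v^2/2}\,\dd v,
\]
and let $(X_1,X_2,X_3)$ be a centred Gaussian vector with variances $1$ and
covariances $-1/2$.

\begin{theo}\label{t:delta}
Consider the rooted setting, and let $0<\varepsilon<1$.

(1) Let the prior be weakly tempered at $R_0$ with exponent $\alpha$, or of
type $F$ at $R_0$ with $F$ regularly varying of index $\alpha>0$. Then the
posterior converges in distribution to the probability vector proportional to
$(w_jL_\alpha(X_j))_{j=1,2,3}$. Moreover
$\Prob(\Prob(R_j\,|\,N)\ge1-\varepsilon)$ has a positive limit
$\delta_j(\varepsilon)$, and
\[
\delta_j(\varepsilon)\sim\frac{w_j}{1-w_j}\,
\frac{\varepsilon\,(\log(1/\varepsilon))^{\alpha-1}}{2\,\Gamma(\alpha)}
\quad\text{as }\varepsilon\to0 .
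\]

(2) If the prior is of type $F$ at $R_0$ and $\varphi(s)\to0$, then
$\Prob(\Prob(R_j\,|\,N)\ge1-\varepsilon)\to1/3$.
\end{theo}

Continuous positive densities have $\alpha=1$, and for them the limit law is
not new, see~\cite{Ya,Su08}. All our statements concern the law of the
posterior at each length $n$. We make no claim about almost sure convergence
along one growing alignment.

\subsection{Meaning of the conditions, and examples}\label{s:ex}

With $n$ sites, a branch much shorter than $n^{-1/2}$ cannot be told from a
branch of length zero. Condition (C1) prevents the posterior from
concentrating on such branches, on which all resolutions agree. Condition
(C2) prevents it from concentrating on branches much longer than $n^{-1/2}$.
Both are related to standard growth conditions on $F$, see
\cite[Chapter~2]{BGT}.

\begin{prop}\label{p:cond}
(1) If $\limsup_{x\to0}F(x)/F(\lambda x)<1$ for some $\lambda>1$, then
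$\mathrm{(C1)}$ holds.

(2) Condition $\mathrm{(C2)}$ holds if and only if
$\limsup_{x\to0}F(2x)/F(x)<\infty$. Conditions $\mathrm{(C1)}$ and
$\mathrm{(C2)}$ hold together if and only if, for some $\lambda>1$,
\[
1<\liminf_{x\to0}\frac{F(\lambda x)}{F(x)}\le
\limsup_{x\to0}\frac{F(\lambda x)}{F(x)}<\infty .
\]

(3) If $F(x)/F(2x)\to0$ as $x\to0$, then $\varphi(s)\to0$.
\end{prop}

In the following examples all branch lengths are independent, the external
ones are exponential of parameter $4$, and the internal ones have law $F$.

\textit{Logarithmic densities.} The densities $\log(1/x)$ and $4x\log(1/x)$
on $[0,1]$ are shown in~\cite{Fa} to give priors which are not tempered.
Here $F$ is regularly varying, with index $1$ and $2$ respectively. The
paradox therefore occurs at every star tree, in both settings.

\textit{Thin priors.} Log-normal and inverse gamma laws satisfy
$F(x)/F(2x)\to0$. On three taxa the paradox is then as strong as it can be:
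the largest posterior probability tends to $1$. On $k\ge4$ taxa (C2) fails,
and we shall see that, at a star with two short branches and $k-2$ long ones,
the posterior probability of some resolution tends to $0$. This is an extreme
form of the long branch attraction bias described by Susko~\cite{Su08,Su15}.

\textit{A fixed prior without the paradox.} The function
\[
F(x)=1/\log(\ee+1/x)
\]
is slowly varying at $0$. It has no atom, and its density is smooth and
positive on $(0,\infty)$. The prior is of type $F$ at every unresolved tree,
and $g_R^0$ does not depend on $R$. With equal weights $w_R$, the posterior
thus converges in probability to the uniform distribution on the resolutions
of $R_0$, whatever $k$, $Q$ and $R_0$ may be.

We finally compare our hypotheses with those of~\cite{Fa}. The definition of
a tempered prior asks for an expansion with bounded coefficients, and the
proof in~\cite{Fa} also uses that the leading coefficient is positive,
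uniformly. We include this in the meaning of the word. The second part of the
next proposition shows that it cannot simply be omitted.

\begin{prop}\label{p:temp}
(1) A tempered prior is weakly tempered at every star tree.

(2) Let $x_l=\exp(-2^l)$, and let $F$ give to $x_l$ a mass proportional to
$x_l^4$, for $l\ge1$. The corresponding prior on three taxa satisfies the
conditions in the definition of~\cite{Fa} with vanishing coefficients, and it
does not produce the paradox.
\end{prop}

Propositions~\ref{p:cond} and~\ref{p:temp} are proved in Appendix~\ref{a:ex}.

\section{A substitute for Steel and Matsen's lemma}\label{s:laplace}

The proofs in~\cite{SM,Fa} estimate the ratio of two consecutive moments of a
random variable, and this is where smoothness or an expansion is used. We
look instead at the limits of $F$ under rescaling.

Let $\mu_n$ be the image of $F$ under $x\mapsto\sqrt n\,x$. We call a measure
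$\mu$ on $[0,\infty)$ the \textit{scaling limit} along a sequence of integers
if, for every $\lambda>0$, the finite measures
$\ee^{-\lambda v^2}\mu_n(\dd v)/\Phi(n)$ converge weakly to
$\ee^{-\lambda v^2}\mu(\dd v)$ along this sequence. In that case
\begin{equation}\label{e:transf}
\frac{\Phi(\lambda n)}{\Phi(n)}\to\int\ee^{-\lambda v^2}\mu(\dd v),
\qquad\text{and in particular}\quad\int\ee^{-v^2}\mu(\dd v)=1 .
\end{equation}

\begin{prop}\label{p:laplace}
(1) One has $\log\Phi(s)=o(s)$. For every $a>0$, the sequence $\varphi(an)$
has the same limit points as the function $\varphi$ at infinity.

(2) If $\mathrm{(C1)}$ fails, the unit mass at $0$ is the scaling limit along
some sequence.

(3) If $\mathrm{(C2)}$ holds, every sequence has a subsequence with a scaling
limit $\mu$. If $\mathrm{(C1)}$ holds too, then $\mu(\{0\})=0$.

(4) The function $F$ is slowly varying at $0$ if and only if
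$\varphi(s)\to1$. The scaling limit along all the integers is then the unit
mass at $0$. If $F$ is regularly varying with index $\alpha>0$, it is a
multiple of $v^{\alpha-1}\dd v$.
\end{prop}

The proof is in Appendix~\ref{a:laplace}.

\section{Proofs of Theorems~\ref{t:rooted} to~\ref{t:delta}}\label{s:theo}

\subsection{Intermediate results}

As in~\cite{Ya,Su08,Su15}, we expand the likelihood at $\theta^0$. We apply
Laplace's method to the variable $y$ only, and we keep the integral against
$F$.

\begin{nota}
Let $\langle a,b\rangle=\sum_\omega a_\omega b_\omega/q_\omega$, with norm
$\|\cdot\|$. For a vector $\xi$ with zero sum, and $n$ so large that
$q+\xi/\sqrt n\ge0$, let
\[
\ell_R(\theta)=\sum_\omega(nq_\omega+\sqrt n\,\xi_\omega)
\log\frac{p_{R,\omega}(\theta)}{q_\omega},\qquad
m_R(\xi)=\int\ee^{\ell_R}\,\dd\pi_R .
\]
For a resolution $R$, let $h=(u,v)=\sqrt n(\theta-\theta^0)$. Write the
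derivative of $p_R$ at $\theta^0$ as
\[
D_Rh=D_0u+\sum_{\sigma\in R}v_\sigma b_\sigma ,
\]
where $\sigma$ runs over the splits defined by the $d$ new branches of $R$.
Let $a_\sigma$ be the component of $b_\sigma$ orthogonal to the range of
$D_0$, and let
\[
A_Rv=\sum_{\sigma\in R}v_\sigma a_\sigma,\qquad
z_\sigma=\langle\xi,a_\sigma\rangle .
\]
\end{nota}

The map $D_0$ does not depend on $R$, and $b_\sigma$ depends on $\sigma$
only, because the other new branches have length zero at $\theta^0$. For
$\xi=(N-nq)/\sqrt n$, the posterior is proportional to $w_Rm_R(\xi)$. By the
central limit theorem this $\xi$ converges in distribution, and $(z_\sigma)$
converges to a centred Gaussian vector $Z$ with covariances
$\langle a_\sigma,a_{\sigma'}\rangle$.

In the rooted setting we index the new branch of $R_j$ by $j$.
Differentiation gives $D_0=\ee^{-4t}(-3,1,1,1)$ and
$b_1=\ee^{-4t}(-2,2,0,0)$, hence $a_1=\frac23\ee^{-4t}(0,2,-1,-1)$. By
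symmetry,
\begin{equation}\label{e:three}
D_{R_j}h=D_0\,(u+2v/3)+va_j,\qquad \|a_j\|^2=\varrho,\qquad
\langle a_i,a_j\rangle=-\varrho/2\quad(i\ne j),
\end{equation}
for some $\varrho>0$. For the observed $\xi$, the number $z_j$ is a fixed
positive multiple of
\[
\Delta_j=(N_j-M/3)/\sqrt n .
\]

\begin{prop}\label{p:local}
Fix $c>0$. The following holds uniformly for $\|\xi\|\le c$ and $n$ large.

(1) For every resolution $R$, the maps $D_R$ and $A_R$ are injective, and on
a fixed neighbourhood of $\theta^0$,
\[
\big|\ell_R(\theta)-\langle\xi,D_Rh\rangle+\tfrac12\|D_Rh\|^2\big|
\le C\,|\theta-\theta^0|\,(1+|h|^2).
\]

(2) For every neighbourhood $\calu$ of $\theta^0$, there exists $\kappa>0$
such that $\ell_R\le-\kappa n$ outside $\calu$ if $R$ is a resolution, and
everywhere if it is not.
\end{prop}

For a Borel set $S\subset[0,\infty)^d$, let $m_R(\xi;S)$ be the contribution
of $\{v\in S\}$ to $m_R(\xi)$, and let
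\[
J_R(\xi,\beta;S)=\int_S\exp\big(\langle\xi,A_Rv\rangle
-\tfrac\beta2\|A_Rv\|^2\big)\,\mu_n^{\otimes d}(\dd v).
\]
We omit $S$ when it is the whole orthant. For $\|\xi\|\le c$ and
$1/2\le\beta\le3/2$,
\begin{equation}\label{e:gauss}
-c^2-\|A_Rv\|^2\le\langle\xi,A_Rv\rangle-\tfrac\beta2\|A_Rv\|^2
\le2c^2-\tfrac18\|A_Rv\|^2 .
\end{equation}

\begin{prop}\label{p:reduc}
Let the prior be of type $F$ at $R_0$. There exist positive numbers
$C_n(\xi)$, independent of $R$, with the following property. Fix $c>0$ and
$0<\eta\le1/2$. For $n$ large, uniformly in $\|\xi\|\le c$ and in $S$, every
resolution $R$ satisfies $m_R(\xi)\ge\ee^{-o(n)}$ and
\begin{align*}
m_R(\xi)&\ge(1-\eta)\,g_R^0\,C_n(\xi)\,J_R(\xi,1+\eta),\\
m_R(\xi;S)&\le(1+\eta)\,g_R^0\,C_n(\xi)\,J_R(\xi,1-\eta;S)+\eta\,m_R(\xi).
\end{align*}
\end{prop}

\begin{prop}\label{p:geom}
Consider the unrooted setting.

(1) The vectors $a_\sigma$, where $\sigma$ runs over the new splits of all
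the resolutions of $R_0$, are linearly independent. Hence $Z$ has an
everywhere positive density.

(2) There exist a star tree, two resolutions $R$ and $R'$ of it, and $s>0$,
such that for all $v\in\RR^d$,
\[
\|A_Rv\|^2\ge16s|v|^2,\qquad\|A_{R'}v\|^2\le s|v|^2 .
\]
\end{prop}

These propositions are proved in Section~\ref{s:props}. We use the first two
mostly through the next two lemmas.

\begin{lemm}\label{l:limit}
Let the prior be of type $F$ at $R_0$, and let $\mu$ be the scaling limit
along some sequence. Along this sequence, the posterior converges in
distribution to the probability vector on the resolutions which is
proportional to $w_Rg_R^0I_R(Z)$, where
\[
I_R(z)=\int\exp\Big(\sum_{\sigma\in R}z_\sigma v_\sigma
-\tfrac12\|A_Rv\|^2\Big)\,\mu^{\otimes d}(\dd v).
\]
In particular, if $\mu$ is the unit mass at $0$, then \eqref{e:cure} holds
along the sequence.
\end{lemm}

\begin{proof}
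Let $\xi_n\to\xi$ be deterministic. Choose $\lambda>0$ with
$\lambda|v|^2\le\|A_Rv\|^2/16$ for all $v$. By~\eqref{e:gauss}, the integrand
of $J_R(\xi_n,\beta)$, multiplied by $\ee^{\lambda|v|^2}$, converges
uniformly to a bounded continuous function. Hence
\[
\frac{J_R(\xi_n,\beta)}{\Phi(n)^d}\to
\int\exp\big(\langle\xi,A_Rv\rangle-\tfrac\beta2\|A_Rv\|^2\big)\,
\mu^{\otimes d}(\dd v).
\]
This limit is positive and continuous in $(\xi,\beta)$. Letting $\eta\to0$ in
Proposition~\ref{p:reduc}, we get
$m_R(\xi_n)/(C_n(\xi_n)\Phi(n)^d)\to g_R^0I_R(z)$. The trees which are not
resolutions have $m_R\le\ee^{-\kappa n}$ and are negligible. The extended
continuous mapping theorem completes the proof.
\end{proof}

\begin{lemm}\label{l:small}
In the rooted setting, let the prior be of type $F$ at $R_0$, and let
$\nu_{j,\xi}=\ee^{\ell_{R_j}}\pi/m_{R_j}(\xi)$. For fixed $K>0$, uniformly
for bounded $\xi$,
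\[
\nu_{j,\xi}\big(\sqrt nH<\ee^{-8t}K\big)\le
\exp\big(K|z_j|+z_j^2/\varrho+2\varrho K^2\big)\,\varphi(\varrho n)+o(1).
\]
\end{lemm}

\begin{proof}
Since $z_jv\ge-z_j^2/\varrho-\varrho v^2/4$, we have
$J_{R_j}(\xi,1+\eta)\ge\ee^{-z_j^2/\varrho}\Phi(\varrho n)$. Also
\[
J_{R_j}(\xi,1-\eta;[0,K])\le\ee^{K|z_j|}F(K/\sqrt n)
\le\ee^{K|z_j|+2\varrho K^2}\Phi(2\varrho n).
\]
As $\eta$ is arbitrary, Proposition~\ref{p:reduc} gives the stated bound for
$\nu_{j,\xi}(\sqrt n\gti\le K)$. Next,
$\nu_{j,\xi}(\gte>2t)\le\ee^{-\kappa n+o(n)}$. Finally, if $\sqrt n\gti>K$,
$\gte\le2t$ and $n$ is large, then
\[
H\ge P_1-P_2=\tfrac12\ee^{-4\gte}(1-\ee^{-4\gti})\ge\ee^{-8t}K/\sqrt n .
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:rooted}}\label{s:rooted}

We start from the factorization of Steel and Matsen~\cite{SM}: the likelihood
on $R_j$ is $W(P_1/P_2)^{N_j-M/3}$. Therefore
\begin{equation}\label{e:exact}
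\Prob(R_j\,|\,N)\propto w_j\Lambda_n(\Delta_j).
\end{equation}
The function $\Lambda_n$ is the moment generating function of a nonnegative
random variable. It is nondecreasing and log-convex, and $\Lambda_n(0)=1$.

\textit{(b) implies (a).} Fix $i$ and $\varepsilon$, and choose an integer
$l\ge1$ with $w_i2^l/(w_i2^l+1)\ge1-\varepsilon$. If $\Lambda_n(c)\ge2$, then
$\Lambda_n(lc)\ge2^l$. If moreover $\Delta_i\ge lc$, and $\Delta_j\le0$ for
$j\ne i$, then $\Prob(R_i\,|\,N)\ge1-\varepsilon$ by~\eqref{e:exact}. Given
$M=m$, the vector $(N_1,N_2,N_3)$ is multinomial with equal probabilities.
For $m\ge nq_1$, the conditions on the $\Delta_j$ are implied by
\[
N_i-m/3>lc\sqrt{m/q_1},\qquad N_j<m/3\quad(j\ne i),
\]
and the conditional probability of this event has a positive limit as
$m\to\infty$. Since $\Lambda_n$ depends on $M$ only and
$\Prob(M<nq_1)\to0$, we obtain (a). This argument is valid along any sequence
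of lengths.

\textit{(a) implies (c).} Take $\varepsilon<1-w_1$.

\textit{(c) implies (b).} If (b) fails, there exist $n_1<n_2<\cdots$ with
$\Prob(\Lambda_{n_l}(l)\ge2)\le1/l$. When $\Lambda_n(l)<2$, log-convexity
gives
\[
2^{-|c|/l}\le\Lambda_n(c)\le2^{|c|/l}\quad\text{for }|c|\le l .
\]
The $\Delta_j$ are tight, so $\Lambda_{n_l}(\Delta_j)\to1$ in probability.
By~\eqref{e:exact}, (c) fails.

\textit{Priors of type $F$.} The number $g_R^0$ is the same for the three
trees. If (C1) fails, Proposition~\ref{p:laplace}(2) and Lemma~\ref{l:limit}
show that (c) fails. For the converse we prove a little more:
\begin{equation}\label{e:along}
\text{(a) holds along any sequence on which }\limsup\varphi(\varrho n)<1 .
\end{equation}
Let $\varphi(\varrho n)\le1-3\eta$ along the sequence, with $0<\eta<1/3$.
Choose $K>0$ with $\ee^{2\varrho K^2}(1-3\eta)\le1-2\eta$. Let $\bar\xi$
correspond to the balanced counts $(N_0,M/3,M/3,M/3)$. This vector is tight,
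it has $z_1=0$, and $\nu_{1,\bar\xi}=W\pi/\E_\pi(W)$. By
Lemma~\ref{l:small}, with probability tending to $1$, this measure gives mass
at least $\eta$ to $\{\sqrt nH\ge\ee^{-8t}K\}$. Then
$\Lambda_n(c)\ge\eta\exp(c\,\ee^{-8t}K)$, which exceeds $2$ for a fixed large
$c$. Thus (b), and hence (a), holds along the sequence.

\textit{Doubling priors.} There exist $C$ and $p$ such that
$\pi(\Gamma_{\lambda r})\le C\lambda^p\pi(\Gamma_r)$ for $\lambda\ge1$ and
$r>0$. Let $\bar\pi_n$ be the image of $\pi/\pi(\Gamma_{1/\sqrt n})$ under
$\theta\mapsto h$, and let
$B_\lambda=[-\lambda,\lambda]\times[0,\lambda]$. Then $\bar\pi_n(B_1)=1$,
$\bar\pi_n(B_\lambda)\le C\lambda^p$, and
$1/\pi(\Gamma_{1/\sqrt n})=O(n^{p/2})$. Every sequence therefore has a
subsequence along which $\bar\pi_n$ converges vaguely to a nonzero measure
$\bar\pi$ on $\RR\times[0,\infty)$.

Let $\xi_n\to\xi$. By Proposition~\ref{p:local}, $\ee^{\ell_{R_j}}$ converges
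locally uniformly as a function of $h$. It is at most $C\ee^{-|h|^2/C}$ on a
small neighbourhood of $\theta^0$, and exponentially small elsewhere. Using
\eqref{e:three}, we obtain along the subsequence
\[
\frac{m_{R_j}(\xi_n)}{\pi(\Gamma_{1/\sqrt n})}\to f_\xi(z_j),\qquad
f_\xi(z)=\int\ee^{zv-\varrho v^2/2+\langle\xi,D_0u'\rangle-\|D_0u'\|^2/2}\,
\bar\pi(\dd u,\dd v),
\]
where $u'=u+2v/3$. The function $f_\xi$ does not depend on $j$.

If (d) holds, then
$\int_{B_1}v\,\dd\bar\pi\ge\limsup\int_{B_1}v\,\dd\bar\pi_n>0$, so $f_\xi$ is
strictly increasing. The $Z_j$ are almost surely distinct, so the limit in
distribution of the posterior is almost surely different from
$(w_1,w_2,w_3)$. This proves (c).

If (d) fails, take $r_l\to0$ with
$\eta_l=r_l^{-1}\E_\pi(\gti\,|\,\Gamma_{r_l})\to0$. Choose integers $n_l$
such that $\lambda_l=r_l\sqrt{n_l}\to\infty$ and $\lambda_l^{p+1}\eta_l\to0$.
Then $\int_{B_{\lambda_l}}v\,\dd\bar\pi_{n_l}\le C\lambda_l^{p+1}\eta_l\to0$.
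Any limit $\bar\pi$ of a subsequence of $(\bar\pi_{n_l})$ is carried by
$\{v=0\}$. Hence $f_\xi$ is constant, and (c) fails. \qed

\subsection{Proof of Theorem~\ref{t:unrooted}}\label{s:unrooted}

Assume (C1) and (C2), and let the prior be of type $F$ at $R_0$. Suppose that
$\Prob(\Prob(R\,|\,N)\ge1-\varepsilon)\to0$ along some sequence, for a
resolution $R$. By Proposition~\ref{p:laplace}(3), we may assume that this
sequence has a scaling limit $\mu$ with $\mu(\{0\})=0$. Take $z_\sigma=0$ for
$\sigma\in R$ and $z_\sigma=-b$ for the other new splits, and let
$b\to\infty$. Then $I_R(z)$ is constant. Every other resolution $R'$ contains
a split which is not in $R$, so $I_{R'}(z)\to0$ by dominated convergence.
The open set
\[
\Big\{z\,:\,w_Rg_R^0I_R(z)>(1-\varepsilon)\sum_{R'}w_{R'}g^0_{R'}I_{R'}(z)\Big\}
\]
is therefore nonempty. It contains $Z$ with positive probability by
Proposition~\ref{p:geom}(1), which contradicts Lemma~\ref{l:limit}.

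If (C1) fails, then \eqref{e:cure} holds along some sequence, by
Proposition~\ref{p:laplace}(2) and Lemma~\ref{l:limit}. The paradox then
occurs at no star tree.

Suppose finally that (C2) fails. Consider the star and the resolutions of
Proposition~\ref{p:geom}(2). Proposition~\ref{p:reduc} with $\eta=1/2$,
together with~\eqref{e:gauss}, gives for $\|\xi\|\le c$ and $n$ large
\[
\frac{m_R(\xi)}{m_{R'}(\xi)}\le
6\,\frac{g_R^0\,J_R(\xi,1/2)}{g_{R'}^0\,J_{R'}(\xi,3/2)}\le
6\,\ee^{3c^2}\,\frac{g^0_R}{g^0_{R'}}\,\varphi(sn)^d .
\]
By Proposition~\ref{p:laplace}(1), $\varphi(sn)\to0$ along some sequence.
Along any such sequence $\Prob(R\,|\,N)\to0$ in probability, so the paradox
does not occur at this star. \qed

\subsection{Proof of Theorem~\ref{t:slow}}

The direct statement follows from Proposition~\ref{p:laplace}(4) and
Lemma~\ref{l:limit}. Suppose now that $F$ is not slowly varying, so that
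$\liminf\varphi<1$. In the rooted setting, Proposition~\ref{p:laplace}(1) and
\eqref{e:along} show that (a) holds along some sequence, which rules
out~\eqref{e:cure}.

In the unrooted setting, if (C2) fails, the end of Section~\ref{s:unrooted}
provides a star at which \eqref{e:cure} is false. If (C2) holds, choose a
sequence with a scaling limit $\mu$ and with $\lim\varphi(n)<1$.
By~\eqref{e:transf}, $\mu$ charges $(0,\infty)$. For two resolutions
$R\ne R'$ and a split $\sigma$ which is in $R$ and not in $R'$, the
continuous function $I_R/I_{R'}$ is then strictly increasing in $z_\sigma$.
Since $Z$ has a positive density, the limit in Lemma~\ref{l:limit} is not
deterministic, and \eqref{e:cure} is false again. \qed

\subsection{Proof of Theorem~\ref{t:delta}}

\textit{The limit law.} For a prior of type $F$, apply
Proposition~\ref{p:laplace}(4) and Lemma~\ref{l:limit}. By~\eqref{e:three},
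$I_{R_j}(Z)$ is proportional to $L_\alpha(Z_j/\sqrt\varrho)$, and
$Z/\sqrt\varrho$ has the law of $X$.

For a weakly tempered prior we condition on $P_0$, as in~\cite{SM,Fa}. Since
$3P_1=(1-P_0)(1+2U)$ and $3P_2=(1-P_0)(1-U)$, the likelihood on $R_j$ is
\[
3^{-M}P_0^{N_0}(1-P_0)^Mf_j(\sqrt{2M}\,U),\qquad
f_j(v)=\Big(1+\frac{2v}{\sqrt{2M}}\Big)^{N_j}
\Big(1-\frac v{\sqrt{2M}}\Big)_+^{M-N_j}.
\]
The vector with coordinates $\zeta_j=(3N_j-M)/\sqrt{2M}$ converges in
distribution to $X$. Consider a deterministic sequence of counts along which
$\xi$ converges, and let $\zeta_j^\infty=\lim\zeta_j$. Then
$f_j(v)\to\exp(\zeta_j^\infty v-v^2/2)$ locally uniformly. The inequalities
$\log(1+2u)\le2u$ and $\log(1-u)\le-u-u^2/2$ give
$f_j(v)\le\exp(\zeta_jv-v^2/8)$ as soon as $N_j\le M/2$. By hypothesis,
\[
\frac{(2M)^{\alpha/2}}{c(p)}\,\pi\big(\sqrt{2M}\,U\le v\,\big|\,P_0=p\big)
\]
converges to $v^\alpha$, and it is at most $Cv^\alpha$ for all $v$, both
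uniformly in $p\in I$. Hence, uniformly in $p\in I$,
\[
\E_\pi\big(f_j(\sqrt{2M}\,U)\,\big|\,P_0=p\big)\sim
\alpha\,c(p)\,(2M)^{-\alpha/2}L_\alpha(\zeta^\infty_j).
\]
The event $\{P_0\notin I\}$ makes a negligible contribution. Indeed the $f_j$
are uniformly bounded, and the supremum of $p^{N_0}(1-p)^M$ outside $I$ is
exponentially smaller than its infimum on a small neighbourhood of $q_0$,
which has positive prior mass. The ratio of the marginal likelihoods of $R_i$
and $R_j$ thus tends to
$L_\alpha(\zeta^\infty_i)/L_\alpha(\zeta^\infty_j)$. The extended continuous
mapping theorem gives the limit law.

\textit{The constant.} Take $j=1$. Write $X_2=-X_1/2+Y$ and $X_3=-X_1/2-Y$,
where $Y$ is independent of $X_1$. Given $Y=y$, the limiting odds of $R_1$
are $O_y(X_1)$, with
\[
O_y(x)=\frac{w_1L_\alpha(x)}{w_2L_\alpha(-x/2+y)+w_3L_\alpha(-x/2-y)} .
\]
This function is continuous and increases strictly from $0$ to $\infty$. The
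limiting odds have therefore no atom, and
$\delta_1(\varepsilon)=\Prob(X_1\ge x_\varepsilon(Y))>0$, where
$x_\varepsilon(y)$ solves $O_y(x)=(1-\varepsilon)/\varepsilon$. As
$x\to\infty$, Laplace's method gives
\[
L_\alpha(x)\sim\sqrt{2\pi}\,x^{\alpha-1}\ee^{x^2/2},\qquad
L_\alpha(-x)\sim\Gamma(\alpha)\,x^{-\alpha}.
\]
For fixed $y$ and $\varepsilon\to0$, the number $x=x_\varepsilon(y)$ thus
satisfies
\[
\sqrt{2\pi}\,x^{2\alpha-1}\ee^{x^2/2}\sim
\frac{1-w_1}{w_1}\,\frac{2^\alpha\Gamma(\alpha)}{\varepsilon}.
\]
Hence $x^2\sim2\log(1/\varepsilon)$, and
\[
\Prob(X_1\ge x)\sim\frac{\ee^{-x^2/2}}{\sqrt{2\pi}\,x}\sim
\frac{w_1}{1-w_1}\,
\frac{\varepsilon\,(\log(1/\varepsilon))^{\alpha-1}}{2\,\Gamma(\alpha)} .
\]
Since $L_\alpha$ is increasing, $O_y\le O_0/\min(w_2,w_3)$ for every $y$. The
estimate for $y=0$ then bounds $\Prob(X_1\ge x_\varepsilon(y))$ by
$C\varepsilon(\log(1/\varepsilon))^{\alpha-1}$ for small $\varepsilon$,
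uniformly in $y$. Dominated convergence completes the proof of (1).

\textit{Part (2).} For the observed $\xi$,
\[
m_{R_i}(\xi)/m_{R_j}(\xi)=\int\ee^{(\Delta_i-\Delta_j)\sqrt nH}\,\dd\nu_{j,\xi}.
\]
Fix positive $c$, $\eta$ and $K$. By Lemma~\ref{l:small}, for $n$ large this
ratio is at least $\frac12\exp(\eta\,\ee^{-8t}K)$ whenever $\|\xi\|\le c$ and
$\Delta_i-\Delta_j\ge\eta$. Now $K$ is arbitrary and the $Z_j$ are almost
surely distinct. So the posterior probability of the tree with the largest
$\Delta_j$ tends to $1$ in probability. By symmetry, each tree plays this
role with limiting probability $1/3$. \qed

\section{Proofs of Propositions~\ref{p:local}, \ref{p:reduc}
and~\ref{p:geom}}\label{s:props}

\begin{nota}
In the unrooted setting, let $\gamma>0$ be the spectral gap of $Q$, and let
$\psi$ satisfy $Q\psi=-\gamma\psi$ and $\sum_i\varpi_i\psi(i)^2=1$. Let
$d_{ab}(\theta)$ be the length of the path between the leaves $a$ and $b$. It
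is a linear function of $\theta$.
\end{nota}

By reversibility,
\begin{equation}\label{e:dist}
\sum_\omega p_{R,\omega}(\theta)\,\psi(\omega_a)\psi(\omega_b)
=\ee^{-\gamma d_{ab}(\theta)} .
\end{equation}
We also use the classical fact that the distances between the leaves of a
tree determine its splits of positive length and their lengths, see
\cite[Chapter~7]{SS}. In particular, on a given tree the linear map
$\theta\mapsto(d_{ab}(\theta))$ is injective.

\subsection{Proof of Proposition~\ref{p:local}}

In the rooted setting, $D_R$ is injective by~\eqref{e:three}. In the unrooted
setting, differentiating \eqref{e:dist} shows that $D_Rh=0$ implies
$d_{ab}(h)=0$ for all $a$ and $b$, hence $h=0$. Since $A_Rv=D_R(u,v)$ for some
$u$, the map $A_R$ is injective too. Taylor's formula gives
\begin{align*}
n\sum_\omega q_\omega\log(p_{R,\omega}(\theta)/q_\omega)
&=-\tfrac12\|D_Rh\|^2+O(|\theta-\theta^0|\,|h|^2),\\
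\sqrt n\sum_\omega\xi_\omega\log(p_{R,\omega}(\theta)/q_\omega)
&=\langle\xi,D_Rh\rangle+O(|\theta-\theta^0|\,|h|),
\end{align*}
and (1) follows.

For (2), we claim that $p_R(\theta_l)\to q$ is possible only if $R$ is a
resolution and $\theta_l\to\theta^0$. In the rooted setting this is read off
the formulas for $P_2$ and $P_0$. In the unrooted setting, \eqref{e:dist}
shows that the distances $d_{ab}(\theta_l)$ converge to those of $R_0$. So
$(\theta_l)$ is bounded, each of its limit points has the distances of $R_0$,
and the claim follows. Consequently $\|p_R(\theta)-q\|_1$ is bounded below on
the sets considered in (2). Let $\hat q=q+\xi/\sqrt n$, and let $\dd_{KL}$ be
the Kullback--Leibler divergence. The bound
$\dd_{KL}(\hat q,q)\le\|\hat q-q\|^2$ and Pinsker's inequality give
\[
\ell_R(\theta)/n=\dd_{KL}(\hat q,q)-\dd_{KL}(\hat q,p_R(\theta))
\le c^2/n-\tfrac12\|\hat q-p_R(\theta)\|_1^2 ,
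\]
which proves (2). \qed

\subsection{Proof of Proposition~\ref{p:reduc}}

Let
\[
C_n(\xi)=n^{-d_0/2}\int_{\RR^{d_0}}
\exp\big(\langle\xi,D_0u\rangle-\tfrac12\|D_0u\|^2\big)\,\dd u .
\]
Write $D_Rh=D_0u'+A_Rv$, where $u'-u$ is a linear function of $v$. The two
terms are orthogonal. For small $r>0$, the set
\[
\calu=\big\{\theta\,:\,|u'|\le r\sqrt n,\ v\in[0,r\sqrt n]^d\big\}
\]
is a neighbourhood of $\theta^0$ in the parameter space, and it does not
depend on $n$. Given $0<\eta'<\eta$, choose $r$ so small that, on $\calu$,
the prior has the form of Definition~\ref{d:priors}(1) with
$|\log(g_R/g_R^0)|\le\eta'/2$, and the error in Proposition~\ref{p:local}(1)
is at most
\[
\tfrac12\eta'\big(1+\|D_0u'\|^2+\|A_Rv\|^2\big).
\]
For fixed $v$ one has $\dd y=n^{-d_0/2}\dd u'$. The contribution of $\calu$
to $m_R(\xi;S)$ therefore lies between the two numbers
\[
g_R^0\,C_n^\pm(\xi)\,J_R\big(\xi,1\mp\eta';S\cap[0,r\sqrt n]^d\big),
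\]
where
\[
C_n^\pm(\xi)=\ee^{\pm\eta'}n^{-d_0/2}\int_{|u'|\le r\sqrt n}
\exp\big(\langle\xi,D_0u'\rangle-\tfrac12(1\mp\eta')\|D_0u'\|^2\big)\,\dd u' .
\]
If $\eta'$ is small enough in terms of $c$ and $\eta$, then
$|C_n^\pm(\xi)/C_n(\xi)-1|\le\eta/2$ for $n$ large and $\|\xi\|\le c$.

By~\eqref{e:gauss} and Proposition~\ref{p:laplace}(1), for
$1/2\le\beta\le3/2$,
\[
J_R(\xi,\beta)\ge\ee^{-c^2}\Phi(Cn)^d=\ee^{-o(n)} .
\]
The part of $J_R(\xi,\beta)$ outside $[0,r\sqrt n]^d$ is exponentially small,
by~\eqref{e:gauss} and the injectivity of $A_R$. As $J_R$ is nonincreasing in
$\beta$, we obtain the lower bound of the proposition, and with it
$m_R(\xi)\ge\ee^{-o(n)}$. The complement of $\calu$ contributes at most
$\ee^{-\kappa n}$ to $m_R(\xi;S)$, by Proposition~\ref{p:local}(2). This is
less than $\eta\,m_R(\xi)$ for $n$ large, and the upper bound follows. \qed

\subsection{Proof of Proposition~\ref{p:geom}}

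Let $R_0$ first be a star with branch lengths $y_1,\dots,y_k$. We extend the
notation $b_\sigma$ to the trivial splits, and write $b_{\{a\}}$ for the
derivative with respect to $y_a$. These $k$ vectors span the range of $D_0$.
For any split $\sigma=V|V^c$, consider the signed measure on patterns
\[
\chi_\sigma=\sum_{i,j}\varpi_iQ_{ij}\,
\big[\text{unit mass at the pattern equal to $i$ on $V$ and to $j$ on $V^c$}\big].
\]
Then $b_\sigma$ is the image of $\chi_\sigma$ under the invertible kernel
$\ee^{y_1Q}\otimes\dots\otimes\ee^{y_kQ}$.

(1) The measure $\chi_\sigma$ charges a nonconstant pattern, and this pattern
determines $\sigma$. Hence the $\chi_\sigma$ are linearly independent, and so
are the $b_\sigma$, trivial splits included. This proves (1) for a star.

For a general $R_0$, suppose that $\sum_\sigma c_\sigma b_\sigma$ is in the
range of $D_0$, the sum being over the new splits. Each new split resolves
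one vertex of degree at least four. Fix such a vertex $o$, choose one leaf in
each component of $R_0\setminus\{o\}$, and take the marginal on these leaves.
They span a star. The new splits at $o$ induce distinct nontrivial splits of
this star. Any other branch, new or not, either is part of a pendant branch
of this star or has no effect on the marginal. By the case of a star,
$c_\sigma=0$ for the new splits at $o$. Since $o$ is arbitrary, (1) follows.

(2) Take the star with $y_1=y_2=1$ and $y_3=\dots=y_k=L\ge1$, and let
$\vartheta=\ee^{-\gamma L}$. The constants below do not depend on $L$. The
entries of $\ee^{LQ}$ are at least the smallest entry of $\ee^{Q}$. Hence the
$q_\omega$ are bounded below, and $\|\cdot\|$ is uniformly equivalent to the
Euclidean norm.

Let $R'$ be a resolution in which the leaves $1$ and $2$ form a cherry. Each
new split $\sigma$ of $R'$ has a side $V\subset\{3,\dots,k\}$. For every
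$a\ge3$, the signed measure
\[
\chi=\chi_\sigma-\sum_{b\in V}\chi_{\{b\}}
\]
has zero marginal on the coordinates $\{1,2,a\}$. Indeed $\chi_{\{b\}}$ has
zero marginal for $b\ne a$, because the rows of $Q$ sum to zero, while the
marginal of $\chi_\sigma$ is that of $\chi_{\{a\}}$ if $a\in V$ and is zero
otherwise. Write $\ee^{LQ}=\Pi+E$, where every row of $\Pi$ is $\varpi$ and
$E=O(\vartheta)$, and expand the tensor product in the coordinates
$3,\dots,k$. A term with at most one factor $E$ depends on $\chi$ only
through one of the marginals above, so it vanishes. Therefore
\[
\|a_\sigma\|\le\Big\|b_\sigma-\sum_{b\in V}b_{\{b\}}\Big\|\le C\vartheta^2,
\qquad\text{and}\qquad\|A_{R'}v\|\le C\vartheta^2|v| .
\]

Let $R$ be the caterpillar in which the leaves $3,\dots,k$ are attached, in
this order, to the path from $1$ to $2$. For $3\le a<k$, let $v_a$ correspond
to the branch between the attachment points of $a$ and $a+1$. Write
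$A_Rv=D_Rh$ with $h=(u,v)$. Differentiating~\eqref{e:dist} gives, for
$b\in\{1,2\}$ and $a\ge3$,
\[
\gamma\,\ee^{-\gamma(1+L)}\,|d_{ba}(h)|\le C\|A_Rv\| .
\]
Since
\[
2v_a=d_{1,a+1}(h)+d_{2,a}(h)-d_{1,a}(h)-d_{2,a+1}(h),
\]
we get $\|A_Rv\|\ge\vartheta|v|/C$. It remains to take $L$ large. \qed

\appendix

\section{Proofs of Propositions~\ref{p:cond} and~\ref{p:temp}}\label{a:ex}

\subsection{Proof of Proposition~\ref{p:cond}}

(1) If (C1) fails, take the sequence of Proposition~\ref{p:laplace}(2). Along
it, $F(b/\sqrt n)/\Phi(n)\to1$ for every $b>0$. Hence
$F(1/\sqrt n)/F(\lambda/\sqrt n)\to1$ for every $\lambda>1$.

(2) One always has $F(x)\le\ee\,\Phi(x^{-2})$. We show that
$\Phi(x^{-2})\le CF(x)$ for small $x$, under either of the two conditions in
the first assertion. If $F(2x)/F(x)$ is bounded near $0$, it is bounded on
$(0,\infty)$, so that $F(vx)\le C(1+v)^pF(x)$ for some $p$. The bound then
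follows from
\[
\Phi(x^{-2})=\int_0^\infty2v\,\ee^{-v^2}F(vx)\,\dd v .
\]
If (C2) holds, the inequality
$\Phi(s)\le F(b/\sqrt s)+\ee^{-b^2/2}\Phi(s/2)$ gives
$\Phi(s)\le2F(b/\sqrt s)$ for a fixed large $b$. Using (C2) again,
$\Phi(x^{-2})\le C\Phi(b^2x^{-2})\le2CF(x)$.

Under either condition, $F(x)/\Phi(x^{-2})$ thus stays between two positive
constants as $x\to0$, and the other condition follows. If (C1) holds too,
then $\limsup_s\Phi(\lambda^2s)/\Phi(s)\to0$ as $\lambda\to\infty$, so that
$\limsup_{x\to0}F(x)/F(\lambda x)<1$ for large $\lambda$. Together with (1),
this proves the second assertion.

(3) For every $K>0$,
\[
\Phi(2s)\le F(K/\sqrt s)+\ee^{-K^2}\Phi(s),\qquad
\Phi(s)\ge\ee^{-4K^2}F(2K/\sqrt s).
\]
Hence $\limsup\varphi\le\ee^{-K^2}$. \qed

\subsection{Proof of Proposition~\ref{p:temp}}

The definition in~\cite{Fa} has two parts. The first concerns
\[
G(z,s)=\pi\big(\ee^{-4\gte}(1-\ee^{-4\gti})\le s\,\big|\,4P_0-1=z\big).
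\]
It requires that, uniformly for $z$ near $4q_0-1$, $G(z,s)$ be a finite sum
of terms $F_i(z)s^{\alpha+\varepsilon_i}$, with bounded $F_i$ and
$0=\varepsilon_0<\varepsilon_1<\cdots\le2$, up to an error
$O(s^{\alpha+\varepsilon'})$ with $\varepsilon'>2$. The second part requires
that $\pi(\gti\le1/n,\ t\le\gte\le t+1/n)=\ee^{o(n)}$.

(1) The second part puts $(t,0)$ in the support of $\pi$, and hence $q_0$ in
the support of $P_0$. The first part gives
$G(z,s)=F_0(z)s^\alpha(1+o(1))$ uniformly, because $F_0$ is bounded away from
$0$. It remains to note that
\[
\pi(U\le u\,|\,4P_0-1=z)=G\big(z,(3-z)u/2\big).
\]

(2) Since $x_{l+1}=x_l^2$, we have $x^8/C\le F(x)\le Cx^4$ for small $x$. The
lower bound gives the second part of the definition. The variable
$\ee^{-4\gte}$ is uniform on $[0,1]$. Given $4P_0-1=z$, the law of $\gti$ has
therefore a density with respect to $F$ which is proportional to
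\[
\mathbf 1\{z\le1+2\ee^{-4x}\}/(1+2\ee^{-4x}).
\]
This density is bounded, uniformly for $z$ in a compact subset of $(0,3)$. As
$\ee^{-4\gte}\ge z/3$, we get $G(z,s)\le CF(Cs)=O(s^4)$. This is the first
part, with $\alpha=1$ and $F_0=0$.

Now let $s_l=x_l^{-3}$, and let $s$ be $s_l$ or $2s_l$. The atoms
$x_1,\dots,x_l$ contribute at most $\exp(-1/x_l)$ to $\Phi(s)$. The other
atoms contribute $(1+o(1))F(x_{l+1})$, and $F(x_{l+1})\ge x_l^8/C$. Hence
$\varphi(s_l)\to1$. Condition (C1) fails, and Theorem~\ref{t:rooted} shows
that the paradox does not occur. \qed

\section{Proof of Proposition~\ref{p:laplace}}\label{a:laplace}

Let $\Psi=-\log\Phi$. This function is nonnegative, nondecreasing and
concave.

We begin with a remark. Suppose that, along a sequence,
$\Phi(\lambda n)/\Phi(n)$ is bounded for every $\lambda>0$. Then the measures
$\ee^{-\lambda v^2}\mu_n(\dd v)/\Phi(n)$ have bounded mass, and they are
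tight by the bound for $\lambda/2$. By Helly's theorem, a subsequence has a
scaling limit. A measure on $[0,\infty)$ is determined by the integrals
in~\eqref{e:transf}. Hence \eqref{e:transf}, for all $\lambda>0$, is also
sufficient for $\mu$ to be the scaling limit.

(1) For every $x>0$, $\Phi(s)\ge\ee^{-sx^2}F(x)$, so $\Psi(s)=o(s)$. By
concavity $\Psi'(s)\to0$. Therefore $\varphi(s+b)/\varphi(s)\to1$ uniformly
for bounded $b$, which gives the second assertion.

(2) Take $s_l\to\infty$ with $\eta_l=\Psi(2s_l)-\Psi(s_l)\to0$. By concavity,
$\Psi(\lambda s_l)-\Psi(s_l)\le\lambda\eta_l$ for $\lambda\ge2$. Choose
$\lambda_l\to\infty$ with $\lambda_l^2\eta_l\to0$, and let
$n_l=\lceil\lambda_ls_l\rceil$. For fixed $\lambda>0$ and large $l$, both
$n_l$ and $\lambda n_l$ lie in $[s_l,\lambda_l^2s_l]$, where $\Psi$ varies by
at most $\lambda_l^2\eta_l$. Hence $\Phi(\lambda n_l)/\Phi(n_l)\to1$, and the
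remark applies.

(3) Under (C2), $\Phi(\lambda n)/\Phi(n)$ is bounded for every $\lambda>0$,
and the remark provides the subsequence. For every integer $l\ge1$,
\[
\mu(\{0\})\le\int\ee^{-2^lv^2}\mu(\dd v)\le(\limsup\varphi)^l ,
\]
and under (C1) the right-hand side tends to $0$.

(4) We use Karamata's Tauberian theorem \cite[Section~XIII.5]{Fe}: for
$\rho\ge0$, a distribution function on $[0,\infty)$ is regularly varying at
$0$ with index $\rho$ if and only if its Laplace transform is regularly
varying at infinity with index $-\rho$. Applied to $x\mapsto F(\sqrt x)$, it
shows that $F$ is regularly varying with index $\alpha\ge0$ if and only if
$\Phi(\lambda s)/\Phi(s)\to\lambda^{-\alpha/2}$ for every $\lambda>0$. When
$\alpha=0$, this is equivalent to $\varphi(s)\to1$, because $\Phi$ is
monotone. When $\alpha>0$,
\[
\lambda^{-\alpha/2}=\frac2{\Gamma(\alpha/2)}
\int_0^\infty\ee^{-\lambda v^2}v^{\alpha-1}\,\dd v .
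\]
In both cases the remark identifies the scaling limit. \qed

\end{document}
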